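\RequirePackage{amsmath,amssymb}
\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Mod}{\mathsf{M}}
\newcommand{\Str}{\mathsf{F}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Trf}{\mathsf{Trf}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\nw}{\mathrm{new}}

\title{A Short Proof for Symbolic Factual Change in DEL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Gattinger's theorem that, on finite
models, transformers describe the same updates as finite action models with
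boolean postconditions. Preconditions may be epistemic and relations are
arbitrary. Swapping each modified proposition with its copy cancels the
substitutions in the symbolic update, and the product update can then be read
off. This justifies the translation from transformers to action models, and
the correctness of the converse translation follows as a special case.
\end{abstract}

\section{Introduction}

Symbolic model checkers for Dynamic Epistemic Logic (DEL) compute with boolean
descriptions of Kripke models, called \emph{belief structures}~\cite{BEGS18}.
To let updates of these structures change facts as well as beliefs,
Gattinger~\cite{Gat17} introduced \emph{transformers}. His main theorem says
that two translations, $\Act$ from transformers to action models and $\Trf$ from
finite action models to transformers, preserve the outcome of updates on finite
models. Here, as in his paper, postconditions are boolean.

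A transformer saves the old value of each modified proposition $p$ in a copy
$p^\circ$ and rewrites the whole structure accordingly. Most of the proof
in~\cite{Gat17} is spent following assignments through this rewriting. His coin
example suggests how to avoid that work.

\begin{example}
A coin shows heads, so the states are described by the formula $p$. It is then
tossed, and a new variable $q$ names the outcome. After the update $p:=q$ the
states are described by
\[ p^\circ \land (p \leftrightarrow q). \]
Now swap the names $p$ and $p^\circ$. We get
\[ p \land (p^\circ \leftrightarrow q), \]
which is the original description together with a definition of $p^\circ$.
\end{example}

The same happens for every transformer. After the swap, the formulas for the old
structure and for the event stand side by side, unchanged, and each copy occurs
just once, in its own definition. Adding defined variables affects neither the
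number of states nor the relations between them, so what remains is the product
update. This settles $\Act$. The argument need not be repeated for $\Trf$,
because $\Act(\Trf(\cA))$ is just $\cA$ with some events that can never happen.

Sections~\ref{sec:kripke} to~\ref{sec:transformers} contain the definitions,
which are those of~\cite{BEGS18,Gat17}, and the one lemma we need. The theorem
is proved in Section~\ref{sec:equi}. Section~\ref{sec:sally} gives an example and
Section~\ref{sec:related} compares the proof with earlier work.

\begin{definition}[Languages and Notation]
Agents $i$ come from a fixed finite set. A \emph{vocabulary} $V$ is a finite set
of propositional variables. The language $\cL(V)$ is built from $V$, $\top$ and
$\bot$ with $\lnot$, $\land$ and $\Box_i$, and $\cL_B(V)$ is its boolean
fragment. An assignment is given by the set of variables it makes true.

Copies $p'$ and $p^\circ$ are always fresh, and both marks extend to sets and
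formulas. The substitution $[X/Y]$ simultaneously replaces each variable in $X$
by its partner in $Y$, while $[X/\top]$ and $[X/\bot]$ replace all of them by a
constant. We abbreviate $[p/\top]\beta \land [p/\bot]\beta$ by
$\forall p\,\beta$, and iterate this to define $\forall X \beta$. For
$y \subseteq Y$, the formula
$(y \sqsubseteq Y) := \bigwedge_{p \in y} p \land
\bigwedge_{p \in Y \setminus y} \lnot p$
is true at $y$ and at no other subset of $Y$.
\end{definition}

\section{Kripke Models and Product Update}\label{sec:kripke}

We begin with the explicit semantics of~\cite{BMS98,BEK06}.

\begin{definition}
A \emph{Kripke model} $\cM=(W,\cR,\pi)$ for $V$ consists of a set of worlds $W$,
relations $\cR_i \subseteq W \times W$ and a valuation $\pi : W \to \cP(V)$.
An atom $p$ is true at $w$ iff $p \in \pi(w)$, the connectives are classical, and
$\Box_i\phi$ is true at $w$ iff $\phi$ is true at every $v$ with $w \cR_i v$.
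\end{definition}

An \emph{isomorphism over $U$}, between models whose vocabularies include $U$, is
a bijection of their worlds which preserves and reflects each relation and the
truth of each $p \in U$. As it only renames worlds, corresponding worlds satisfy
the same formulas of $\cL(U)$.

\begin{definition}
An \emph{action model} $\cA=(A,R,\pre,\post)$ for $V$ consists of a set of events
$A$, relations $R_i \subseteq A \times A$, and formulas $\pre(a) \in \cL(V)$ and
$\post_a(p) \in \cL_B(V)$ for all $a \in A$ and $p \in V$. In the \emph{product}
$\cM \times \cA$,
\begin{itemize}
\item the worlds are the pairs $(w,a)$ with $(\cM,w) \vDash \pre(a)$,
\item $(w,a)$ is $i$-related to $(v,b)$ iff $w \cR_i v$ and $a R_i b$,
\item $p$ is true at $(w,a)$ iff $(\cM,w) \vDash \post_a(p)$.
\end{itemize}
The update $(\cM,w) \times (\cA,a) := (\cM \times \cA,(w,a))$ is defined when
$(w,a)$ is a world of the product.
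\end{definition}

\section{Belief Structures and Boolean Translation}\label{sec:structures}

\begin{definition}
A \emph{belief structure} $\cF=(V,\theta,\Omega)$ consists of a vocabulary $V$, a
\emph{state law} $\theta \in \cL_B(V)$ and \emph{observations}
$\Omega_i \in \cL_B(V \cup V')$. Its \emph{states} are the $s \subseteq V$ with
$s \vDash \theta$. They are the worlds of the Kripke model $\Mod(\cF)$, in which
$\pi(s):=s$, and $s \cR_i t$ iff $s \cup t' \vDash \Omega_i$. For a state $s$ we
call $(\cF,s)$ a \emph{scene}, and $(\cF,s) \vDash \phi$ means
$(\Mod(\cF),s) \vDash \phi$.
\end{definition}

Unfolded, this is the semantics of~\cite[Definition~4]{Gat17}. In the other
direction, a finite model is encoded by adding enough variables to tell its
worlds apart and then listing worlds and edges.

\begin{definition}\label{def:Str}
Given a finite Kripke model $\cM=(W,\cR,\pi)$ for $U$, choose a vocabulary
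$V \supseteq U$ and an injection $g : W \to \cP(V)$ with $g(w) \cap U = \pi(w)$.
Put $g_\cM := g$ and $\Str(\cM) := (V,\theta,\Omega)$, where
\[
\theta := \bigvee_{w \in W} (g(w) \sqsubseteq V), \qquad
\Omega_i := \bigvee_{w \cR_i v}
  \bigl( (g(w) \sqsubseteq V) \land (g(v) \sqsubseteq V)' \bigr).
\]
\end{definition}

Events will be named by subsets $x$ of a second vocabulary $V^+$, disjoint from
$V$. We specialize a formula $\psi \in \cL(V \cup V^+)$ to such an event by
putting
\[ \psi_x := [x/\top][(V^+ \setminus x)/\bot]\psi . \]

\begin{definition}\label{def:translation}
For $\cF=(V,\theta,\Omega)$, the \emph{boolean translation} $\|\cdot\|_\cF$ from
$\cL(V \cup V^+)$ to $\cL_B(V \cup V^+)$ fixes atoms and constants, commutes with
$\lnot$ and $\land$, and has
\[ \|\Box_i\psi\|_\cF :=
   \forall V' \bigl( \theta' \to (\Omega_i \to [V/V']\|\psi\|_\cF) \bigr). \]
\end{definition}

In~\cite{Gat17} the translation is defined on $\cL(V)$ but also applied to
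$\cL(V \cup V^+)$. We have made explicit that variables in $V^+$ stay unprimed.
Priming them would leave stray variables in the state law defined in the next
section.

\begin{lemma}\label{lem:translation}
For every state $s$ of $\cF$, every $x \subseteq V^+$ and every
$\psi \in \cL(V \cup V^+)$ we have $s \cup x \vDash \|\psi\|_\cF$ iff
$(\cF,s) \vDash \psi_x$.
\end{lemma}
\begin{proof}
Use induction on $\psi$. Atoms, constants and connectives are immediate. By
Definition~\ref{def:translation}, $s \cup x \vDash \|\Box_i\psi\|_\cF$ iff
$t \cup x \vDash \|\psi\|_\cF$ for all states $t$ with
$s \cup t' \vDash \Omega_i$. By the induction hypothesis this is equivalent to
$(\cF,s) \vDash \Box_i\psi_x$.
\qed
\end{proof}

\section{Transformers and Factual Change}\label{sec:transformers}

\begin{definition}\label{def:transformer}
A \emph{transformer} $\cX=(V^+,\theta^+,V_-,\theta_-,\Omega^+)$ for $V$ consists
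of
\begin{itemize}
\item a vocabulary $V^+$ disjoint from $V$ and an event law
  $\theta^+ \in \cL(V \cup V^+)$,
\item a set $V_- \subseteq V$ and a formula $\theta_-(p) \in \cL_B(V \cup V^+)$
  for each $p \in V_-$,
\item event observations $\Omega_i^+ \in \cL_B(V^+ \cup (V^+)')$.
\end{itemize}
For $\cF=(V,\theta,\Omega)$, put
$\cF \times \cX := (V \cup V^+ \cup V_-^\circ,\ \theta^\nw,\ \Omega^\nw)$, where
\begin{align*}
\theta^\nw &:= [V_-/V_-^\circ]\bigl(\theta \land \|\theta^+\|_\cF\bigr) \land
  \bigwedge_{p \in V_-} \bigl(p \leftrightarrow [V_-/V_-^\circ]\theta_-(p)\bigr),\\
\Omega_i^\nw &:= \bigl([V_-/V_-^\circ][(V_-)'/(V_-^\circ)']\Omega_i\bigr)
  \land \Omega_i^+ .
\end{align*}
For any $s \subseteq V$ and $x \subseteq V^+$, put
\[ s^x := (s \setminus V_-) \cup (s \cap V_-)^\circ \cup x \cup
   \{ p \in V_- \mid s \cup x \vDash \theta_-(p) \}. \]
The update $(\cF,s) \times (\cX,x) := (\cF \times \cX, s^x)$ is defined when
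$s^x$ is a state of $\cF \times \cX$.
\end{definition}

\section{Equivalence by Swapping Variables}\label{sec:equi}

Here are the two translations, followed by Theorem~2 of~\cite{Gat17}.

\begin{definition}[$\Act$]\label{def:Act}
For a transformer $\cX$, the action model $\Act(\cX)$ has
\begin{itemize}
\item all $x \subseteq V^+$ as events, with $x R_i y$ iff
  $x \cup y' \vDash \Omega_i^+$,
\item $\pre(x) := (\theta^+)_x$,
\item $\post_x(p) := (\theta_-(p))_x$ for $p \in V_-$, and $\post_x(p) := p$
  otherwise.
\end{itemize}
\end{definition}

\begin{definition}[$\Trf$]\label{def:Trf}
For a finite action model $\cA$ for $U$, choose a set $V^+$ of
$\lceil \log_2 |A| \rceil$ fresh variables and an injection
$\ell : A \to \cP(V^+)$. Writing $\lambda_a$ for $(\ell(a) \sqsubseteq V^+)$, the
other components of $\Trf(\cA)$ are
\begin{itemize}
\item $\theta^+ := \bigvee_{a \in A} (\pre(a) \land \lambda_a)$,
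\item $V_- := \{ p \in U \mid \post_a(p) \neq p \text{ for some } a \in A \}$,
\item $\theta_-(p) := \bigvee_{a \in A} (\lambda_a \land \post_a(p))$,
\item $\Omega_i^+ := \bigvee_{a R_i b} (\lambda_a \land \lambda_b')$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
(i) Let $(\cF,s)$ be a scene with vocabulary $V$, let $\cX$ be a transformer for
$V$ and let $x \subseteq V^+$. Then for all $\phi \in \cL(V)$,
\[ (\cF,s) \times (\cX,x) \vDash \phi \iff
   (\Mod(\cF),s) \times (\Act(\cX),x) \vDash \phi . \]
(ii) Let $w$ be a world of a finite Kripke model $\cM$ for $U$, and let $a$ be an
event of a finite action model $\cA$ for $U$. Then for all $\phi \in \cL(U)$,
\[ (\cM,w) \times (\cA,a) \vDash \phi \iff
   (\Str(\cM),g_\cM(w)) \times (\Trf(\cA),\ell(a)) \vDash \phi . \]
More precisely, in each part one update is defined iff the other is, and the
resulting pointed models are then isomorphic, over $V$ in (i) and over $U$ in (ii).
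\end{theorem}

Finiteness in (ii) is implicit in~\cite{Gat17}, since $\Str$ and $\Trf$ are
defined only for finite inputs.

\begin{proof}
(i) Let $\tau$ swap $p$ with $p^\circ$, and $p'$ with $(p^\circ)'$, for every
$p \in V_-$. Like any permutation of variables, it acts on assignments and
boolean formulas so that $u \vDash \beta$ iff $\tau(u) \vDash \tau(\beta)$.
Because the copies are fresh, the substitutions in
Definition~\ref{def:transformer} agree with $\tau$ on the formulas to which they
are applied. A second application of $\tau$ therefore cancels them:
\begin{align}
\tau(\theta^\nw) &= \theta \land \|\theta^+\|_\cF \land
  \textstyle\bigwedge_{p \in V_-} (p^\circ \leftrightarrow \theta_-(p)),
  \label{eq:law}\\
\tau(\Omega_i^\nw) &= \Omega_i \land \Omega_i^+, \label{eq:obs}\\
\tau(s^x) &= s \cup x \cup
  \{ p^\circ \mid p \in V_-,\ s \cup x \vDash \theta_-(p) \}. \label{eq:state}
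\end{align}
Here $s$ and $x$ range over all subsets of $V$ and $V^+$.

The big conjunction in~\eqref{eq:law} defines the copies from the other
variables. Its solutions are thus the assignments~\eqref{eq:state}, exactly one
for each pair $(s,x)$. By Lemma~\ref{lem:translation}, the other two conjuncts
say that $(s,x)$ is a world of $\Mod(\cF) \times \Act(\cX)$. So
$(s,x) \mapsto s^x$ is injective, and $s^x$ is a state of $\cF \times \cX$ iff
$(s,x)$ is such a world, with every state arising in this way.
By~\eqref{eq:obs} and~\eqref{eq:state}, $s^x$ is $i$-related to $t^y$ iff
$s \cup t' \vDash \Omega_i$ and $x \cup y' \vDash \Omega_i^+$, as in the product.
Finally, $s^x \cap V = \{ p \in V \mid s \vDash \post_x(p) \}$ by the definitions
of $s^x$ and $\Act$. Hence $(s,x) \mapsto s^x$ is an isomorphism over $V$.

\smallskip
(ii) Identify each world with its code under $g_\cM$ and each event with its
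label under $\ell$. Since $(y \sqsubseteq Y)$ holds only at $y$, the disjunctions
in Definitions~\ref{def:Str} and~\ref{def:Trf} are lookup tables. Thus
$\Mod(\Str(\cM))$ has the same worlds, relations and valuation on $U$ as $\cM$.
Likewise, in $\Act(\Trf(\cA))$ the events of $\cA$ keep their relations and, up
to logical equivalence, their preconditions and their postconditions on $U$.
Every other event has a precondition equivalent to $\bot$ and contributes no
world to a product. As the formulas of $\cA$ mention only $U$, the products
\[ \cM \times \cA \qquad\text{and}\qquad
   \Mod(\Str(\cM)) \times \Act(\Trf(\cA)) \]
have the same worlds, relations and valuation on $U$. Now apply (i) to
$\Str(\cM)$ and $\Trf(\cA)$.
\qed
\end{proof}

\begin{remark}
The particular encoding $\Str(\cM)$ is immaterial. Part (ii) uses only that
$g_\cM$ is an isomorphism over $U$ from $\cM$ to $\Mod(\Str(\cM))$. It also
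delivers such an isomorphism for the updated model, so it can be applied along
any finite sequence of finite action models without encoding the intermediate
models again.
\end{remark}

\section{Sally-Anne after the Swap}\label{sec:sally}

As an illustration, take the central step of the Sally-Anne task, modeled
in~\cite{Gat17} following~\cite{Bol14}. Let $r$ say that Sally is in the room and
$m$ that her marble is in the basket. While she is away, the state law is
$m \land \lnot r$ and both observations are $\top$. Anne's secret removal of the
marble is the event $\{q\}$ of the transformer
\[ \bigl( \{q\},\ \top,\ \{m\},\ \theta_-(m) = m \land \lnot q,\
   \Omega_\mathrm{S}^+ = \lnot q',\
   \Omega_\mathrm{A}^+ = (q \leftrightarrow q') \bigr). \]
By~\eqref{eq:law}, the swapped state law is equivalent to
$m \land \lnot r \land (m^\circ \leftrightarrow (m \land \lnot q))$. Its solutions
$\{m,m^\circ\}$ and $\{m,q\}$ display the two worlds of the product, namely
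$(\{m\},\varnothing)$ and $(\{m\},\{q\})$. The second is actual, but Sally
considers only the first possible. So
$\lnot m^\circ \land \Box_\mathrm{S} m^\circ$ holds, and swapping back gives her
false belief $\lnot m \land \Box_\mathrm{S} m$.

\section{Related and Future Work}\label{sec:related}

The equivalences in Theorem~\ref{thm:main} and the map $(s,x) \mapsto s^x$ are
due to Gattinger~\cite{Gat17}, who extended a result without factual change
from~\cite{BEGS18}. The theory is developed further in his thesis~\cite{Gat18},
which the recent complexity study~\cite{BGGW25} cites for the equivalence. Our
comparison is with the text of~\cite{Gat17}.

That proof imports two results from~\cite{BEGS18}: the correctness of the boolean
translation and a transfer lemma between models and structures. For (i) it
checks the hypotheses of the lemma on the substituted formulas. For the
relations this means expanding two four-part assignments, discarding variables,
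separating vocabularies and undoing substitutions. For the states it means two
inclusions, one of which reconstructs an old state from a new one. For (ii) it
introduces a second map and leaves a second round of checks to the reader.
In our proof a single swap replaces these calculations, (ii) is an instance of
(i), and no result is imported.

The ingredients are familiar. Lemma~\ref{lem:translation} is the translation
theorem of~\cite{BEGS18} with parameters, proved by the usual induction.
Introducing a variable by a defining equivalence is Tseitin's extension
rule~\cite{Tse68}. Renaming between current-state and next-state variables is
routine in symbolic model checking~\cite{BCMDH92}, and our swap amounts to
reading $p^\circ$ as the next value of $p$. A substitution of $p$ for $p^\circ$
also occurs in the boolean translation of dynamic operators,
see~\cite[Definition~2.6]{BGGW25}. Our contribution is only the shorter route to
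the theorem.

Equations~\eqref{eq:law} and~\eqref{eq:obs} suggest that an implementation could
leave the old formulas untouched and record which variable holds the current
value of each proposition. We have not tested whether this saves time.

\end{document}
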